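# How Many Price Broadcasts Does Electric Vehicle Load Shaping Need? Lower Bounds under Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dual splitting for Plug-in Electric Vehicles (PEVs), an aggregator repeatedly broadcasts a price and updates it from the total load of the fleet. With $N$ vehicles and degradation cost $\sigma$, the known iteration bounds grow with $\kappa=N/\sigma$. This paper asks whether a better price update can avoid that growth. We prove that every deterministic or randomized update needs $\Omega(\sqrt\kappa\,\ln(1/\varepsilon))$ broadcasts to reduce the dual error by a factor $\varepsilon$, which matches accelerated ascent. The bound assumes that $\sigma\ge1$, that $\varepsilon$ is below an absolute constant, that $\kappa\ge C\ln^6(1/\varepsilon)$, and that the horizon has at least $C\sqrt\kappa\ln^3(1/\varepsilon)$ slots. The hard fleets only charge, and they have time-varying power limits and unrestricted plug-in patterns. Under a feeder constraint, we also prove that the $1/k^2$ rate after $k$ broadcasts is optimal when the horizon grows linearly with $k$.**

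***Index Terms*—Distributed algorithms, Dual decomposition, Electric vehicles, Gross substitutes, Oracle complexity.**

## I. Introduction

A PEV fleet can flatten the net load of a power system, and prices are an attractive way to coordinate it. One signal serves every vehicle, and one meter reading tells the aggregator how to revise that signal. Each revision costs a round of communication with the whole fleet, so the number of rounds is a basic design quantity.

Le Floch, Belletti and Moura [1] prove that dual gradient ascent takes $O((1+\kappa)\ln(1/\varepsilon))$ rounds. They point out a tradeoff: a small $\sigma$ gives a flatter load but slower convergence. Acceleration [2] replaces $1+\kappa$ by its square root. We ask whether what remains of the tradeoff belongs to these algorithms or to the charging problem itself.

Related work on aggregate feedback mostly gives upper bounds, using Frank–Wolfe steps [3], accelerated price updates [4] or cutting planes [5]. For general strongly convex functions, $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ gradient queries are necessary [6], even with randomization (see [7]). Those results do not answer our question. They hide the instance behind an unknown rotation, whereas time slots are substitutes for a fleet: raising one price cannot lower the load at another time. Rotations destroy this property. The usual unrotated example [2] is easy for a general algorithm, because four queries determine a tridiagonal affine gradient. The closest bound we know with substitutes structure is that minimizing a submodular function on $T$ elements takes $\Omega(T)$ subgradient queries [8]. It involves neither conditioning nor accuracy.

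Our contributions are as follows:

- We determine the worst-case number of broadcasts up to a constant factor, in the parameter range given in the abstract. The lower bound allows randomization, unlimited computation and exact load measurements. It strengthens the general bound by confining the hard instances to duals of charging problems.
- We show that the $1/k^2$ rate obtained in [1] under congestion cannot be improved uniformly in the horizon.

The construction borrows several ideas. A smoothed maximum with staggered offsets releases information slowly, as in [6], [9]. Sequential dependence comes from pointer chasing [10] and stacked expanders [11]. The simulation of circuits by flows goes back to [12]. The work here is to combine them in a fleet so that each additional $\sqrt\kappa$ rounds cost only a constant factor in accuracy.

Section II defines the model, and Section III proves the main bound. Section IV treats feeder constraints. Section V compares the protocols that are covered with those that are not.

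TABLE I: Nomenclature

| Symbol | Description |
|---|---|
| $N,\ T$ | Number of PEVs and of time slots |
| $\sigma,\ \kappa$ | Degradation cost and the ratio $N/\sigma$ |
| $D$ | Net load, of either sign |
| $\mu,\ y$ | Price and scaled price $\mu/(2\sigma)$ |
| $U(\mu)$ | Total PEV load at price $\mu$ |
| $J,\ w$ | Number of layers and lanes in the hard fleet |
| $K$ | Number of broadcasts in a phase |

## II. Problem formulation

We use the model of [1], with slots of unit length and stored energy measured from its minimum level.

### A. Vehicles and objective

The schedule $u_n\in\mathbb R^T$ of vehicle $n$ vanishes when the vehicle is unplugged. Otherwise it satisfies $\underline P_n^t\le u_n^t\le\overline P_n^t$. Charging adds to the stored energy and driving subtracts from it. The stored energy must stay within the battery's range and finish at or above a prescribed level. These constraints define a polytope $\Omega_n$, assumed nonempty. A fleet is *charging-only* if all $\underline P_n^t=0$.

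The load shaping problem is

$$\min_{u_n\in\Omega_n}\ \Big\|D+\sum_nu_n\Big\|^2+\sigma\sum_n\|u_n\|^2,$$

and its dual objective is

$$g(\mu)=-\frac{\|\mu\|^2}{4}+\langle\mu,D\rangle+\sum_n\min_{u_n\in\Omega_n}\big(\langle\mu,u_n\rangle+\sigma\|u_n\|^2\big).\tag{1}$$

Let $U(\mu)$ be the sum of the minimizers in (1). By [1, proof of Theorem 1], $g$ is $\frac12$-strongly concave, and $\nabla g(\mu)=-\mu/2+D+U(\mu)$ is $\frac{1+\kappa}2$-Lipschitz. Write $\mu^*$ for the maximizer. The optimal total load is $\mu^*/2$.

### B. Broadcast protocols

A *protocol* knows $N,T,\sigma$ and $D$. In each round it broadcasts a price $\mu\in\mathbb R^T$ and observes $U(\mu)$. Its prices and its final output $\hat\mu$ are arbitrary measurable functions of past observations and a random seed. The output is *$\varepsilon$-accurate* if

$$g(\mu^*)-g(\hat\mu)\le\varepsilon\,\big(g(\mu^*)-g(0)\big).$$

Nesterov's scheme [2, Section 2.2], started at $0$, has error at most

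$$\big(1-(1+\kappa)^{-1/2}\big)^k\big(g(\mu^*)-g(0)+\|\mu^*\|^2/4\big)$$

after $k$ rounds. By strong concavity the second factor is at most $2(g(\mu^*)-g(0))$. Hence

$$\big\lceil\sqrt{1+\kappa}\,\ln(2/\varepsilon)\big\rceil\tag{2}$$

broadcasts suffice for every fleet.

## III. Lower bound on the number of broadcasts

**Theorem 1 (Necessary number of broadcasts):** There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $\sigma\ge1$, $0<\varepsilon\le c$ and $\Lambda=\ln(1/\varepsilon)$, and assume $\min\{\kappa,T\}\ge C\Lambda^6$. Then there are a net load $D$ and a distribution over charging-only fleets of $N$ vehicles on which every protocol with at most

$$c\,\Lambda\,\min\{\sqrt\kappa,\ T/\Lambda^3\}$$

broadcasts is $\varepsilon$-accurate with probability at most $1/10$.

If also $T\ge\sqrt\kappa\,\Lambda^3$, this matches (2).

The hard fleet encodes $J$ layers of $w$ random tables. Only one entry of each table matters, and its address depends on earlier layers. Even when the addresses are known, reading half of the relevant entries of a layer takes order $w$ broadcasts. Reading ahead is ineffective because later addresses are unknown. We can take $w$ as large as $\sqrt\kappa$, while the price signal shrinks by only a constant factor per layer.

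### A. Curtailment units

A *unit* consists of a set $I$ of slots, *bonuses* $r\in\mathbb R^I$ and a *slack* $E>0$. It is realized by a vehicle plugged in on $I$, with power limits $P^t=r^t+\text{const}\ge E$. The battery has capacity $\sum_IP^t-E$, starts empty and must end full.

The feasible schedules are $P-v$ with $v\ge0$ and $\sum_Iv^t=E$. At price $\mu=2\sigma y$, the vehicle minimizes $\|P+y-v\|^2$. Therefore

$$v^t=(r^t+y^t-\theta)_+,\qquad\sum_{t\in I}v^t=E,\tag{3}$$

for a scalar threshold $\theta$. Call $r^t+y^t$ the *score* of slot $t$. If one score exceeds all others by at least $E$, then $v$ is concentrated on that slot.

For a unit present in $m$ copies, call $mv/\sigma$ its *curtailment* and $mE/\sigma$ its *weight*.

Some units will be *hidden*, meaning that their bonuses are random. They occupy successive time intervals $I_1,\dots,I_J$, separated by single slots, and have $|I_i|\ge2$, bonuses in $[0,1]$ and slacks $E_i\le1$.

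One vehicle can realize all hidden units. Give it capacity $B=2T$, and shift its limits on $I_i$ so that they sum to $B+E_i$. They then lie in $[E_i,B]$. The vehicle starts empty, makes a trip consuming $B$ between consecutive intervals, and must end full. It is thus forced to charge exactly $B$ in each interval, and (3) holds separately on each.

Pair this vehicle with a partner that has limits $B-P^t$ on $\bigcup_iI_i$ and must charge at these limits to fill its battery. The pair draws $B-v^t$, so the random limits affect the meter only through $v$.

The sum of all power limits in the fleet is now deterministic. Given any $b\in\mathbb R^T$, choose $D$ so that $D$ plus this sum equals $\sigma b$. If $V(y)\ge0$ is the total curtailment, then

$$\nabla g(2\sigma y)=\sigma\,\big(b-y-V(y)\big).\tag{4}$$

So $y^*=\mu^*/(2\sigma)$ is the unique solution of $y=b-V(y)$.

### B. The hard fleet

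Fix integers $J,w\ge1$, and put $h=\lceil2\log_2J\rceil$ and $M=2Jw$.

*1) Registers:* A *register* is a set of labeled slots. Labels may repeat, and different registers are disjoint. A register at *stage* $s$ has *scale* $R=64^{-s}$. We set $b^t=R$ on its slots, and $b^t=0$ outside all registers. Each register has one *active* slot, whose label is the register's *value*. There are three kinds of register.

- A *seed* has one slot, labeled by the empty string.
- A *gate* reads two distinct registers at earlier stages: a data register $X$ and a control register $Y$ with binary labels. It has a slot $(a,\beta)$ for every label $a$ of $X$ and every bit $\beta$. The active slot is $(a^*,\beta^*)$, where $a^*$ and $\beta^*$ are the values of $X$ and $Y$. An XOR gate labels $(a,\beta)$ by $a\oplus\beta$. An append gate labels it by the string $a\beta$.
- A *table* reads a data register $X$ at an earlier stage. It also has slots $(a,\beta)$, now labeled $\beta$. The two slots with *address* $a$ form an *entry* $e$, which holds a random bit $\beta_e$. The slot $(a,1-\beta_e)$ is *marked*. The entry with address $a^*$ is *live*, and its unmarked slot is active.

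*2) Wiring:* By [13], for all $w\geq 1$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $w$ vertices per side whose biadjacency matrix has norm at most $2\sqrt{\Delta-1}$ on vectors of zero sum. For $1\le d\le h$, fix one with $\Delta_d=64d^2$. Let $\Gamma_d(j)$ be the set of neighbors of left vertex $j$.

For each layer $i\le J$ and lane $j\le w$, place a table $(i,j)$ at stage $9i$. For $1\le d\le\min\{h,i-1\}$, let $\pi_{ijd}$ be the parity of the values of the tables $(i-d,j')$ with $j'\in\Gamma_d(j)$.

Compute each parity with its own balanced tree of XOR gates, placing a gate of height $q\ge1$ at stage $9(i-d)+d+q$. Since $\Delta_d\le64^d$, the tree has height at most $6d$ and ends by stage $9i-2d$.

Starting from a seed at stage $8i$, append these parities in order of decreasing $d$, with the gate for $d$ at stage $9i-d$. Table $(i,j)$ reads the last register of this chain. Its live address is therefore the list of the parities $\pi_{ijd}$.

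*3) Public units:* Consider a gate or table of scale $R$, and let $R_X,R_Y$ be the scales of the registers it reads.

- Each slot $(a,\beta)$ has a *relay* of weight $R$. This unit contains that slot, with bonus $0$, and the slots of $X$ labeled $a$, with bonus $-3R_X/4$.
- A gate also has a *selector* of weight $R/2$ for each bit $\beta$. This unit contains the gate's slots $(\cdot,\beta)$, with bonus $0$, and the slots of $Y$ labeled $\beta$, with bonus $-3R_Y/4$.

Each of these units is present in $\lceil\sigma\rceil$ copies, so its slack is at most its weight.

*4) Hidden units:* The hidden unit of layer $i$ contains all slots of that layer's tables, which have scale $R=64^{-9i}$. It has $\lfloor N/4\rfloor$ copies and weight $wR/2$.

Give each entry $e$ a uniform bit $\beta_e$ and $M$ coins of success probability $1/M$, all independent. Let $\zeta_e$ be the index of the first success, or $M$ if there is none. The unmarked slot has bonus $0$, and the marked slot has bonus

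$$r_e=R\Big(1-\frac{\zeta_e}{8M}\Big)\in\Big[\frac{7R}8,R\Big].$$

*5) Size:* Each pair $(i,j)$ uses $O(h^3+2^h)=O(J^2)$ slots and public units. Including the trip slots, both totals are at most $C_1wJ^3$ for an absolute constant $C_1$. Assume

$$C_2J^3\le w\le\sqrt\kappa,\qquad T\ge C_1wJ^3,\tag{5}$$

where $C_2\ge4C_1$ is a sufficiently large absolute constant.

Because $\sigma\ge1$, the public units use at most $2\sigma C_1wJ^3\le\sigma w^2/2\le N/2$ vehicles. The hidden vehicles and their partners use at most $N/2$. Any remaining vehicles stay unplugged. The public units are unaffected by the order of the slots, so we can arrange the tables in time as Section III-A requires.

Put $\alpha=\lfloor N/4\rfloor/\sigma\ge\kappa/8\ge2$. The slack of a hidden unit is

$$E=\frac{wR}{2\alpha}\le\frac{4R}{w}.\tag{6}$$

### C. The optimal price

**Lemma 1 (The optimal price evaluates the circuit):** In a register of scale $R$, the coordinate of $y^*$ at the active slot lies in $[7R/8,R]$, and the other coordinates lie in $[0,5R/8]$. Outside the registers $y^*$ vanishes. Moreover, $\|y^*\|_1\le w$.

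*Proof:* We propose curtailments, define $y$ as $b$ minus their sum, and check that they are the responses to $y$. Equation (4) then gives $y=y^*$.

*Step 1: The proposal.*

- The relay of $(a,\beta)$ puts its weight on the active slot of $X$ if $a=a^*$, and on $(a,\beta)$ otherwise.
- Selector $\beta$ puts its weight on the active slot of $Y$ if $\beta=\beta^*$, and on $(a^*,\beta)$ otherwise.
- A hidden unit curtails the marked slot of each of its $w$ live entries by
$$\rho_e=\frac R2+\frac{\alpha}{1+\alpha}(r_e-\bar r)\in\Big[\frac{3R}8,\frac{5R}8\Big],$$
where $\bar r$ is the mean of $r_e$ over these entries. These amounts sum to $wR/2$.

*Step 2: The ranges.* Slots with $a\ne a^*$ have price $0$. The remaining inactive slot has price $R/2$ in a gate and $R-\rho_e$ in a table.

An active slot loses at most $2R'$ to each reader of scale $R'$. A seed or gate has one reader, so it loses at most $R/32$. For each $d$, a table has at most $64d^2$ readers, each at least $d+1$ stages later. It therefore loses at most $2R\sum_{d\ge1}d^264^{-d}<R/8$.

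Each slot outside the seeds has a relay whose weight equals its value of $b$. Hence $\sum_ty^t\le w\sum_{i\ge1}64^{-8i}\le w$.

*Step 3: Public units.* Registers that are read have scale at least $64R$. In a relay or selector, an active input slot thus scores at least $8R$, and an inactive input slot at most $-8R$. The reader's own slots score between $0$ and $R$.

If the unit contains an active input slot, that slot leads by at least $7R$. Otherwise, a relay's own slot leads by at least $8R$, and a selector's slot $(a^*,\beta)$ leads by at least $R/2$. In each case the lead is at least the slack, so (3) gives the proposed response.

*Step 4: Hidden units.* Take $\theta=\bar r+R/2-R/(2\alpha)\ge R$. For the marked slot of a live entry,

$$r_e+(R-\rho_e)-\theta=\frac{r_e-\bar r}{1+\alpha}+\frac R{2\alpha}=\frac{\rho_e}\alpha.$$

Every other slot has zero price or zero bonus, so it scores at most $R$. Thus (3) holds, with curtailments $\alpha v^t=\rho_e$ on the marked live slots and zero elsewhere. □

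### D. What a broadcast reveals

For the analysis, a referee discloses enough random data to determine each reply. Entries start *closed*. An *open* entry has its bit and bonus disclosed. Let $\nu_e$ be the number of coins of $e$ inspected so far. At scaled price $y$, both scores of a closed entry are at most its *ceiling*

$$\bar s_e=\max_{t\in e}y^t+R\Big(1-\frac{\nu_e+1}{8M}\Big).$$

**Algorithm 1** Referee for one broadcast and one hidden unit

1. Compute $\theta$ from (3) using only the slots of open entries. If there are none, set $\theta=-\infty$.
2. Stop if every closed entry has $\bar s_e<\theta$.
3. Inspect the next coin of a closed entry with the largest ceiling, breaking ties in a fixed order. Open the entry if this coin succeeds or is its last one. Go to 1.

At termination all closed slots score below $\theta$, so the open entries determine the unit's response.

The *record* consists of the protocol's seed and everything disclosed. All observations and decisions of the protocol are functions of the record. Every disclosure is selected using the previous record only. Consequently, given the record, the undisclosed coins and bits keep their original independent laws.

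Define the *exposure* $\varphi_e$ as $1$ for an open entry and $\nu_e/M$ for a closed one.

**Lemma 2 (Slow disclosure):** Consider a hidden unit with $E\le4R/w$, and an integer $m\ge1$ with $mw\le M$. Let $S$ be a set of at most $m^2w$ of its entries, determined by the current record. With conditional probability at least $1-2e^{-K/4}$, the next $K$ broadcasts increase $\sum_{e\in S}\varphi_e$ by at most $111mK$.

*Proof:* Call an inspection in $S$ a *strike* if the coin succeeds and the marked slot is the entry's higher-priced slot (slot $0$ in a tie). Given the past, a strike has probability $1/(2M)$. Within each broadcast, inspections in $S$ are *early* up to and including the $m$-th strike, and *late* afterwards.

*Step 1: Late inspections.* The ceilings inspected during a broadcast are nonincreasing, and a strike opens a slot whose score equals the inspected ceiling. Suppose the $m$-th strike occurs at ceiling $s_0$. Then $m$ open slots score at least $s_0$, so $\theta\ge s_0-E/m$ from then on.

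All late ceilings therefore lie in $[s_0-E/m,s_0]$. Successive ceilings of an entry differ by $R/(8M)$, so each entry has at most

$$1+\frac{8ME}{mR}\le\frac{33M}{mw}$$

late inspections. Over $S$ and the $K$ broadcasts there are at most $33mKM$.

*Step 2: Early inspections.* Whether an inspection is early is known before it is made. The early inspections, padded with dummy trials, thus form a sequence of independent trials. The actual ones contain at most $mK$ strikes. By Chernoff's bound, $4mKM$ trials contain more than $mK$ strikes except with probability $e^{-mK/4}$. Outside this event there are at most $4mKM$ early inspections.

*Step 3: Exposure.* Each inspection adds at most $1/M$ to the exposure, and each success adds at most $1$ more. The first $37mKM$ inspections in $S$ contain at most $74mK$ successes, except with probability $e^{-37mK/3}$. The increase is then at most $37mK+74mK$. □

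We will also use a consequence of the independence of closed bits. An estimate $\hat y$ *misjudges* an entry if it prices the marked slot at least as high as the unmarked one. If $\hat y$ is a function of the record, it misjudges closed entries independently, each with probability at least $1/2$. For a set of at least $w/2$ closed entries determined by the record, Chernoff's bound gives

$$\Pr\big(\text{fewer than }w/8\text{ are misjudged}\mid\text{record}\big)\le e^{-w/32}.\tag{7}$$

### E. Proof of Theorem 1

Let $J=\lfloor\Lambda/100\rfloor$, $w=\lfloor\min\{\sqrt\kappa,\,T/(C_1J^3)\}\rfloor$ and $K=\lfloor w/4000\rfloor$. For suitable $c$ and $C$, we have $J\ge1$, condition (5) holds, and $JK$ is at least the budget in the theorem. It suffices to consider protocols with exactly $JK$ broadcasts.

Divide the broadcasts into $J$ phases of length $K$. After phase $p<J$, the referee opens all of layer $p$. During phase $p$, the record therefore determines the values of all tables in layers below $p$.

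For $i\ge p$, an entry of table $(i,j)$ is a *candidate* if its address agrees with all parities $\pi_{ijd}$ having $i-d<p$. The table has $2^{\min\{i-p,h\}}$ candidates. Define

$$W_i=\sum_{j=1}^w\big(\text{mean exposure of the candidates of table }(i,j)\big).$$

Initially $W_i=0$. In phase $i$ the only candidates are the live entries, so $W_i$ bounds the number of open live entries. We show by induction that, with high probability, $W_i\le w/2$ at the end of phase $i$ for every $i$.

*Step 1: Growth during broadcasts.* In phase $p\le i$, let $d=\min\{i-p,h\}$. By (6), Lemma 2 applies to the $2^dw$ candidates of layer $i$, with $m=\lceil2^{d/2}\rceil\le2J$. Except with probability $2e^{-K/4}$, the phase increases $W_i$ by at most $222K\,2^{-d/2}$. The sum of these bounds over all phases is at most

$$222K\Big(\sum_{d\ge0}2^{-d/2}+J2^{-h/2}\Big)\le1000K\le\frac w4.\tag{8}$$

*Step 2: Growth when a layer is opened.* Condition on the record at the end of phase $p$, and suppose $W_p\le w/2$. The set $Z$ of lanes whose live entry in layer $p$ is closed has density $\delta\ge1/2$. The corresponding table values are independent uniform bits.

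Opening layer $p$ changes $W_{p+d}$ only for $d\le h$, by halving each candidate set. If $\Gamma_d(j)$ meets $Z$, the surviving half in lane $j$ is chosen uniformly. That lane's mean exposure is then unchanged in expectation.

Suppose $L$ lanes have $\Gamma_d(j)\cap Z=\emptyset$. At each of them, the biadjacency matrix maps $\mathbf 1_Z-\delta\mathbf 1$ to $-\delta\Delta_d$. The spectral bound gives

$$L\delta^2\Delta_d^2\le4\Delta_d\,w\delta(1-\delta),\qquad\text{so}\qquad L\le\frac{w}{16d^2}.$$

Thus $W_{p+d}$ grows by at most $w/(16d^2)$ in expectation.

Changing one of the at most $w$ random bits changes the new $W_{p+d}$ by at most $\Delta_d$. By the bounded differences inequality [14], it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(w\Delta_d^2))$. Take $t=w/(16d^2)$. Except with probability $\exp(-w/(2^{19}d^8))$, the growth is at most $w/(8d^2)$. For a fixed layer, these increases sum to less than $w/4$.

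Together with (8), this completes the induction. The total probability of the exceptional events is at most

$$J^2\Big(2e^{-K/4}+e^{-w/(2^{19}(h+1)^8)}\Big).$$

Since $w\ge C_2J^3$, this is at most $1/20$ for large $C_2$.

*Step 3: The final error.* Outside these events, at least $w/2$ live entries of layer $J$ remain closed. By (7), the output $\hat y=\hat\mu/(2\sigma)$ misjudges at least $w/8$ of them, except with probability $1/20$.

Let $R=64^{-9J}$. By Lemma 1, $y^*$ prices the unmarked slot of a live entry at least $R/4$ above the marked slot. Each misjudged live entry therefore contributes at least $R^2/32$ to $\|\hat y-y^*\|^2$. Strong concavity yields

$$g(\mu^*)-g(\hat\mu)\ge\sigma^2\|\hat y-y^*\|^2\ge\frac{\sigma^2wR^2}{256}.$$

On the other hand, $\nabla g(0)\le\sigma b\le\sigma\mathbf 1$ by (4), and $y^*\ge0$. Concavity and Lemma 1 give

$$g(\mu^*)-g(0)\le\langle\nabla g(0),\mu^*\rangle\le2\sigma^2w.$$

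With probability at least $9/10$, the relative error is thus at least $R^2/512\ge2^{-117J}>e^{-\Lambda}=\varepsilon$. □

*Remark 1:* Since $\|y^*\|^2\le w$, the same event gives $\|\hat\mu-\mu^*\|^2>\varepsilon\|\mu^*\|^2$. The lower bound therefore also applies to estimating the optimal load curve $\mu^*/2$.

*Remark 2:* For fixed small $\varepsilon$, Theorem 1 gives $\Omega(\min\{\sqrt\kappa,T\})$. Some dependence on $T$ is unavoidable, because cutting planes need $T$ times a logarithmic number of queries [6].

## IV. Feeder capacity constraints

Suppose the whole fleet shares one feeder, with a known limit $\sum_nu_n\le Q$. With congestion price $\lambda\ge0$, the dual objective becomes

$$f(\mu,\lambda)=-\frac{\|\mu\|^2}4+\langle\mu,D\rangle-\langle\lambda,Q\rangle+\sum_n\min_{u_n\in\Omega_n}\big(\langle\mu+\lambda,u_n\rangle+\sigma\|u_n\|^2\big).$$

A broadcast now returns $U(\mu+\lambda)$. Accelerated projected ascent, the method of [1, Theorem 4], has error $O((1+\kappa)\|(\mu^*,\lambda^*)\|^2/k^2)$ after $k$ rounds from the origin. For $\kappa\ge1$, the next result matches this up to a constant.

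**Theorem 2 (Optimality of the $1/k^2$ rate):** Let $N\ge2$, $\sigma>0$ and $k\ge1$, and put $w=222(k+20)$ and $T=2w$. There are $D$, $Q$ and a distribution over feasible charging-only fleets, each with a nonzero dual maximizer $(\mu^*,\lambda^*)$, such that every protocol with $k$ broadcasts satisfies

$$f(\mu^*,\lambda^*)-f(\hat\mu,\hat\lambda)\ge\frac{\kappa}{256\,w^2}\,\|(\mu^*,\lambda^*)\|^2$$

with probability at least $9/10$.

*Proof:* *Step 1: The instance.* Take one hidden unit with $w$ entries, $R=1$, $M=w$ and $E=1/w$. Use $N'=\lfloor N/2\rfloor$ copies, each with its partner, and leave any remaining vehicle unplugged. Set $Q=N'(B-E/T)\mathbf 1$ and $D=-Q$. The choice $v=(E/T)\mathbf 1$ is feasible.

Let $r$ be the bonus vector and $z=r+(\mu+\lambda)/(2\sigma)$. Substituting the schedules of Section III-A gives

$$f=\text{const}-\frac{\|\mu\|^2}4-2\sigma N'H(z),$$

where

$$H(z)=\max_{v\ge0,\ \sum_tv^t=E}\Big(\langle z,v\rangle-\frac{\|v\|^2}2\Big)-E\operatorname{mean}(z).$$

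Uniform $v$ shows that $H\ge-E^2/(2T)$, and equality holds for constant $z$. So $\mu^*=0$, $\lambda^*=2\sigma(\mathbf 1-r)\ge0$ is a maximizer, with $0<\|\lambda^*\|^2\le8\sigma^2w$. Concentrating $v$ on the largest coordinate gives

$$H(z)\ge E\big(\max z-\operatorname{mean}z-E/2\big).$$

*Step 2: The error.* Apply Lemma 2 with $m=1$ and $K=k+20$, and then (7). With probability at least $1-2e^{-21/4}-e^{-w/32}>9/10$, at least $w/2$ entries remain closed and $(\hat\mu+\hat\lambda)/(2\sigma)$ misjudges at least $w/8$ of them.

At the output, the unmarked coordinate of $z$ in a misjudged entry is at least $7/8$ below the marked one. Hence $\max z-\operatorname{mean}z\ge7/128$. Since $E/2\le1/128$ and $N'\ge N/3$, the dual error is at least

$$2\sigma N'E\cdot\frac{6}{128}\ge\frac{\sigma N}{32w}\ge\frac{\kappa}{256w^2}\|\lambda^*\|^2.\qquad\square$$

## V. Comparison of protocols

*1) Protocols covered:* The model includes Algorithms 1 and 3 of [1], momentum methods, quasi-Newton updates and cutting planes. Announcing a different positive penalty $\sigma'$ in some rounds adds no power, because responses depend only on $\mu/\sigma'$. Both theorems also hold if each broadcast reveals the Jacobian of $U$, where it exists. Indeed, the stopping inequality in Algorithm 1 is strict, so the record determines $U$ near the broadcast price. Newton methods are therefore covered too.

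*2) Protocols not covered:* An individual schedule would expose a hidden vehicle's power limits. The bounds thus do not apply to individual polling, including Algorithm 2 of [1]. Nor do they apply when vehicles use their own past schedules, as in the proximal method of [15].

*3) Fleets:* These are worst-case results. They use the time-varying limits and arbitrary plug-in patterns allowed in [1], and their constants are far too loose to predict iteration counts for a daily schedule.

## VI. Conclusion

Under aggregate feedback, the tradeoff between degradation cost and communication belongs to the charging problem. In the range of Theorem 1, and for $T\ge\sqrt\kappa\ln^3(1/\varepsilon)$, the worst-case number of broadcasts is $\Theta(\sqrt{N/\sigma}\,\ln(1/\varepsilon))$. Under congestion, $1/k^2$ is the best rate that is uniform in the horizon. A better guarantee in these regimes requires a richer protocol or further assumptions on the fleet. We leave open the accuracies for which $\ln(1/\varepsilon)$ is much larger than $\kappa^{1/6}$, as well as fleets with constant power limits.

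## References

[1] C. Le Floch, F. Belletti, S. Moura, Optimal charging of electric vehicles for load shaping: a dual splitting framework with explicit convergence bounds, IEEE Transactions on Transportation Electrification 2 (2016).

[2] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[3] L. Zhang, V. Kekatos, G. B. Giannakis, Scalable electric vehicle charging protocols, arXiv:1510.00403.

[4] Z. Ji, R. Mehta, M. Telgarsky, Social welfare and profit maximization from revealed preferences, arXiv:1711.02211.

[5] R. Paes Leme, S. C.-W. Wong, Computing Walrasian equilibria: fast algorithms and structural properties, arXiv:1511.04032.

[6] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[7] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[8] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C.-W. Wong, Subquadratic submodular function minimization, arXiv:1610.09800.

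[9] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity 31 (2015).

[10] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM Journal on Computing 22 (1993).

[11] L. Ren, S. Devadas, Proof of space from stacked expanders, in: Theory of Cryptography Conference, 2016.

[12] L. M. Goldschlager, R. A. Shaw, J. Staples, The maximum flow problem is log space complete for P, Theoretical Computer Science 21 (1982).

[13] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families IV: bipartite Ramanujan graphs of all sizes, SIAM Journal on Computing 47 (2018).

[14] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989.

[15] L. Gan, U. Topcu, S. H. Low, Optimal decentralized protocol for electric vehicle charging, IEEE Transactions on Power Systems 28 (2013).
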